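# Distributed Gradient Flow: Degeneracy, Disagreement, and Sharp Thresholds for Evading Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow cannot converge to a strict local maximum unless it starts there. We show that distributed gradient flow (DGF) can, and we determine exactly which decay rates of its weights prevent this. Let the gradient and consensus weights be $\Theta(t^{-\tau_\alpha})$ and $\Theta(t^{-\tau_\beta})$, with $0\le\tau_\beta<\tau_\alpha\le1$. DGF evades strict local maxima from almost every initial condition, for all such weights, all connected graphs and all $C^\infty$ objectives, if and only if $5\tau_\alpha-2\tau_\beta>3$. For objectives with locally Lipschitz Hessians the condition is $3\tau_\alpha-\tau_\beta>2$, and for $C^2$ objectives it is $\tau_\alpha=1$. The counterexamples for the last two classes use exact power-law weights and need only two agents. The counterexample for the first class is a polynomial of degree six. It uses a graph of diameter at least six and an oscillation of the gradient weight with arbitrarily small relative amplitude.

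## I. Introduction

Consider $N$ agents who cooperate over a network to minimize

$$f(x)=\frac1N\sum_{n=1}^N f_n(x),\tag{1}$$

where $f_n:\mathbb R^d\to\mathbb R$ is known only to agent $n$. In distributed gradient flow (DGF), each agent descends its own function while being pulled toward its neighbors. Swenson, Murray, Poor and Kar [1] proved a stable-manifold theorem for DGF. They deduced that, under smoothness assumptions, a saddle point with nonsingular Hessian attracts only a null set of initial conditions.

We ask how far such a guarantee extends to degenerate critical points. It cannot extend to all of them, since centralized gradient flow already converges to the inflection point of $x^3$ from a half-line. The natural test case is a *strict local maximum*. Centralized gradient flow never reaches such a point from elsewhere, however degenerate it is. A failure here must therefore be caused by disagreement among the agents.

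Our first contribution is to show that DGF can fail this test. Without any noise, all agents can converge to a strict local maximum from an open set of initial conditions. This can happen for polynomial objectives, with a constant consensus weight and a square-integrable gradient weight.

Our second contribution is an evasion theorem that matches these examples, including at the endpoints. Together, the results give the exact range of safe weight exponents for every Hölder class above $C^2$. The range grows with smoothness up to order four and then stops growing.

### A. Setup and Main Results

Agent $n$ has state $x_n(t)\in\mathbb R^d$ and a set of neighbors $\Omega_n$ in a graph $G$. Each $f_n$ is at least $C^2$. For $t\ge1$, DGF is the system

$$\dot x_n=\beta_t\sum_{\ell\in\Omega_n}(x_\ell-x_n)-\alpha_t\nabla f_n(x_n).\tag{2}$$

We keep the graph and weight assumptions of [1], with continuous weights.

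**Assumption A.1.** $G$ is a connected, undirected, unweighted graph on $N\ge2$ vertices.

**Assumption A.2.** The weights are positive and continuous, $\alpha_t=\Theta(t^{-\tau_\alpha})$ and $\beta_t=\Theta(t^{-\tau_\beta})$, where $0\le\tau_\beta<\tau_\alpha\le1$.

The thresholds depend on the exponents only through

$$\kappa=\frac{\tau_\alpha-\tau_\beta}{1-\tau_\alpha}\in(0,\infty].$$

**Definition 1.** The weights are *pure* if $\alpha_t=t^{-\tau_\alpha}$ and $\beta_t=t^{-\tau_\beta}$. For $\eta\in[0,1)$, they are *$\eta$-modulated* if $\beta_t=t^{-\tau_\beta}$, $\alpha_t$ is $C^\infty$, and $|t^{\tau_\alpha}\alpha_t-1|\le\eta$.

**Definition 2.** A solution *converges to* $x^*\in\mathbb R^d$ if $x_n(t)\to x^*$ for every $n$. The point $x^*$ is a *trap* if, for some initial time $t_0$, this happens for a nonempty open set of initial conditions in $\mathbb R^{Nd}$.

If the gradients are globally Lipschitz, the solution maps are homeomorphisms of $\mathbb R^{Nd}$. A trap then attracts an open set from every initial time.

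For $r>2$, write $r=k+\nu$ with $k$ an integer and $\nu\in(0,1]$. Let $\mathcal H^r$ be the class of $C^k$ functions whose $k$th derivatives are locally $\nu$-Hölder. Thus $\mathcal H^3$ consists of the functions with locally Lipschitz Hessian. Set

$$\kappa_r=\max\Big\{\frac{r-1}{r-2},\ \frac32\Big\}.$$

**Theorem 3 (Evasion).** *Let Assumptions A.1–A.2 hold, let each $f_n\in\mathcal H^r$, and suppose $\kappa>\kappa_r$. Let $Z\subset\mathbb R^d$ be a Lebesgue-null set of local maxima of $f$. For every initial time, the initial conditions from which DGF converges to a point of $Z$ form a null set. If the $f_n$ are only $C^2$ and $\tau_\alpha=1$, the same holds for countable $Z$.*

A function has at most countably many strict local maxima, so both statements cover all of them at once. The next two theorems show that the condition on $\kappa$ cannot be relaxed.

**Theorem 4 (Traps with Pure Weights).** *Let $G$ satisfy Assumption A.1, let $r>2$, and let the weights be pure with $\kappa\le(r-1)/(r-2)$. There are $d\le2$ and coercive functions $f_n\in\mathcal H^r$ with globally Lipschitz gradients such that a strict local maximum of $f$ is a trap.*

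**Theorem 5 (A Polynomial Trap).** *There is a polynomial $f$ of degree six on $\mathbb R^5$, with a strict local maximum at $0$, that has the following property. Let $G$ satisfy Assumption A.1 and have diameter at least six, let $\kappa\le3/2$, and let $\eta\in(0,1)$. There are $\eta$-modulated weights and quadratic polynomials $q_n$ with $\sum_nq_n=0$ such that the functions $f_n=f+q_n$ are coercive and $0$ is a trap.*

Call $(\tau_\alpha,\tau_\beta)$ *safe* for a class of functions if convergence to a strict local maximum occurs only from a null set of initial conditions, in every dimension, for all $f_n$ in the class and all graphs and weights satisfying Assumptions A.1–A.2. Theorems 3–5 give the following classification. For its first row, apply Theorem 4 with $r$ close to $2$.

**Corollary 6.** *The safe exponents are exactly the following.*

| Class of the $f_n$ | Safe if and only if | Case $\tau_\beta=0$ |
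|---|---|---|
| $C^2$ | $\tau_\alpha=1$ | $\tau_\alpha=1$ |
| Locally Lipschitz Hessian | $\kappa>2$ | $\tau_\alpha>2/3$ |
| $\mathcal H^r$, $2<r\le4$ | $\kappa>\frac{r-1}{r-2}$ | $\tau_\alpha>\frac{r-1}{2r-3}$ |
| $\mathcal H^r$ with $r\ge4$, $C^\infty$, or polynomial | $\kappa>3/2$ | $\tau_\alpha>3/5$ |

In particular, the customary conditions $\int\alpha_t\,dt=\infty$ and $\int\alpha_t^2\,dt<\infty$ do not ensure evasion in any of these classes.

The examples also produce attracting saddle points. Append a coordinate $\zeta$ and add $\zeta^2$ to every $f_n$. The new coordinates decouple and tend to zero. The trap becomes a degenerate saddle point that centralized gradient flow reaches only from a line.

**Organization.** Section II views DGF as a gradient flow with a vanishing force and shows how to prescribe that force. Section III proves Theorem 3. Section IV proves Theorems 4 and 5, and gives two further examples concerning the convergence theorem of [1]. Section V concludes.

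### B. Literature Review

The closest works are [1] and its stochastic companion [2], both of which treat nondegenerate saddle points. Daneshmand, Scutari and Kungurtsev [3] establish second-order guarantees for distributed methods with constant steps. In the centralized setting, avoidance of strict saddles is studied in [4], [5], and Muşat and Boumal [6] give a nonautonomous theorem that covers vanishing steps. All of these results need a negative Hessian eigenvalue. Lemma 9 below is a version of that standard argument. Our thresholds arise at points where the Hessian is zero.

For discrete-time distributed gradient descent with steps proportional to $k^{-\tau}$, Zeng and Yin [7] prove stationarity of limit points under smoothness and bounded-gradient assumptions. Qiu, Ma, Li and Milzarek [8] obtain convergence of bounded iterates under a Łojasiewicz inequality when $\tau>1/2$. Huang and Takáč [9] prove a corresponding result for perturbed gradient flows. These results do not determine the type of the limit. Hong, Zeng, Zhang and Sun [10] give divergence examples whose local gradients are not Lipschitz. Wang and Johansson [11] study disagreement as an implicit regularizer in stochastic training.

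Our constructions borrow three ideas. Prescribing a curve and then building a function around it is a familiar source of counterexamples for gradient flows; see Gruen [12]. Using separate frequencies to generate independent averaged motions comes from oscillatory control [13]. Stabilizing a linear system of negative trace by mixing its directions goes back to vibrational control [14] and stabilization by noise [15]. Here the only available input is one positive scalar weight, and the matrices being mixed must be Hessians of one function near its maximum.

### C. Notation

We write $|\cdot|$ for the Euclidean norm. For $\mathbf x=(x_n)_n\in\mathbb R^{Nd}$, we use the inner product $\langle\mathbf x,\mathbf y\rangle=N^{-1}\sum_nx_n\cdot y_n$ and its norm $\|\cdot\|$. Matrices carry the operator norm. We identify $y\in\mathbb R^d$ with $(y,\dots,y)$, and put $\bar x=N^{-1}\sum_nx_n$ and $\mathbf x^\perp=\mathbf x-\bar x$.

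Let $L$ be the Laplacian of $G$, let $\lambda$ be its least nonzero eigenvalue, and let $Q=L\otimes I_d$. If $G$ has diameter at least $J$, then $I,L,\dots,L^J$ are linearly independent, so $L$ has at least $J$ distinct nonzero eigenvalues. The mean of a periodic function is denoted by $\operatorname{avg}$. Positive constants $c,C$ may change between formulas.

## II. Generalized Setup: Gradient Flow with a Vanishing Force

### A. Time Changes

Let $s=1+\int_1^t\alpha_u\,du$. On functions of time, a prime denotes $d/ds$. With $\gamma=\beta/\alpha$ and $F(\mathbf x)=(\nabla f_n(x_n))_n$, equation (2) becomes

$$\mathbf x'=-\gamma(s)Q\mathbf x-F(\mathbf x).\tag{3}$$

If $\tau_\alpha<1$, then $\gamma=\Theta(s^\kappa)$, and we put $\varepsilon(s)=s^{-\kappa}$. If $\tau_\alpha=1$, then $s=\Theta(\log t)$, and we put $\varepsilon(s)=\exp(-cs)$ with $c$ small. In both cases $\gamma\ge c_0/\varepsilon$ for some $c_0>0$, and $\varepsilon'\to0$.

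We will use a simple barrier argument. Suppose $u'\le-\lambda\gamma u+C$ and $A\ge2C/(\lambda c_0)$. At late times, wherever $u\ge A\varepsilon$, we have $u'\le-\lambda c_0A/2<A\varepsilon'$. Hence the bound $u\le A\varepsilon$ persists once it holds at a late time.

Applying this to $u=\|\mathbf x^\perp\|$ shows that every bounded solution satisfies

$$\|\mathbf x^\perp\|=O(\varepsilon),\qquad \bar x'=-\nabla f(\bar x)+\omega,\qquad |\omega|=O(\varepsilon).\tag{4}$$

We call $\omega$ the *force*.

### B. Prescribing the Force

Assume $\tau_\alpha<1$. Let $\lambda_1,\dots,\lambda_J$ be distinct nonzero eigenvalues of $L$. Choose eigenvectors $\phi_j$ with $N^{-1}\sum_n\phi_j(n)^2=1$. They are mutually orthogonal, and each sums to zero. Given $C^2$ functions $f,g_1,\dots,g_J$ and constants $c_j$, set

$$f_n=f+\sum_{j=1}^Jc_j\phi_j(n)g_j,\qquad V_j=\nabla^2g_j\,\nabla g_j.\tag{5}$$

The Laplacian modes respond differently to an oscillation of $\alpha_t$. The next lemma uses this to adjust their contributions to the force independently.

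**Lemma 7.** *Let $\eta\in[0,1)$. There are $c_1,\dots,c_J>0$ and $\rho\ge0$, with $\rho>0$ if $\eta>0$, such that the following holds. For every uniformly continuous $u:[1,\infty)\to[-\rho,\rho]^J$, there are $\eta$-modulated weights and times $s_i\uparrow\infty$ with the property below.*

*Define $f_n$ by (5). Suppose the first and second derivatives of $f$ and the $g_j$ are bounded and uniformly continuous within distance $2$ of a set $K$. Consider a solution with $\bar x(s_i)\in K$ and $\|\mathbf x^\perp(s_i)\|\le s_i^{-\kappa}$, where $i$ is large. There is a piecewise $C^1$ curve $y$ with $y(s_i)=\bar x(s_i)$ such that, as long as $y$ stays in $K$, the solution exists, $\|\mathbf x-y\|=O(s^{-\kappa})$, and*

$$y'=-\nabla f(y)+s^{-\kappa}\Big(\sum_{j=1}^J(1+u_j(s))V_j(y)+o(1)\Big).\tag{6}$$

*The error bounds, as $s\to\infty$, are uniform in $i$ and in the solution.*

*Proof.* 1. (*Construct the weights.*) Put $\sigma=t^{1-\tau_\beta}/(1-\tau_\beta)$ and $a=t^{\tau_\beta-\tau_\alpha}$. Then $a$ is a constant times a power of $\sigma$ with exponent in $(-1,0)$. Divide the $\sigma$-axis into consecutive blocks $[\sigma_i,\sigma_{i+1}]$ of length $T_i=2+a_i^{-1/2}$, where $a_i=a(\sigma_i)$. We have

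$$T_i\to\infty,\qquad a_iT_i\to0,\qquad T_i/\sigma_i\to0.$$

In particular, $a=(1+o(1))a_i$ on block $i$.

On each block we will choose $b\in[0,\eta^2/J^2]^J$ and set

$$m_0(\sigma)=1+\sum_{l=1}^J\sqrt{b_l}\,\sin(l\sigma),\qquad m=1+\chi_i(m_0-1),\qquad \alpha_t=t^{-\tau_\alpha}m(\sigma).$$

Here $\chi_i$ is a smooth cutoff with values in $[0,1]$. It vanishes near the ends of the block and equals $1$ on $[\sigma_i+1,\sigma_{i+1}-1]$. With $\beta_t=t^{-\tau_\beta}$, these weights are $\eta$-modulated.

Let $s_i$ be the value of $s$ at $\sigma_i$. Since $ds=am\,d\sigma$, we have $s_{i+1}-s_i=(1+o(1))a_iT_i\to0$. Summing over blocks gives

$$s\sim\frac{t^{1-\tau_\alpha}}{1-\tau_\alpha},\qquad a\sim\big((1-\tau_\alpha)s\big)^{-\kappa},\tag{7}$$

uniformly in the choices of $b$.

Let $\psi_j$ be the periodic solution of $d\psi_j/d\sigma=-\lambda_j\psi_j+m_0$. The response to $\sin(l\sigma)$ is $(\lambda_j\sin(l\sigma)-l\cos(l\sigma))/(\lambda_j^2+l^2)$. Therefore

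$$k_j(b):=\operatorname{avg}(m_0\psi_j)=\frac1{\lambda_j}+\frac{\lambda_j}2\sum_{l=1}^J\frac{b_l}{\lambda_j^2+l^2}.$$

The Cauchy matrix $\big(1/(\lambda_j^2+l^2)\big)_{j,l}$ is nonsingular, so $b\mapsto k(b)$ is an invertible affine map. Let $b^0$ be the center of the cube, and define $c_j$ by $c_j^2k_j(b^0)=(1-\tau_\alpha)^\kappa$. If $\eta>0$ and $\rho>0$ is small enough, we can choose $b$ on each successive block so that

$$k_j(b)=(1+u_j(s_i))\,k_j(b^0),\qquad j=1,\dots,J.\tag{8}$$

If $\eta=0$, take $\rho=0$ and $b=0$. These choices do not depend on the solution.

2. (*Average the force.*) In the new time, $d\mathbf x/d\sigma=-Q\mathbf x-amF(\mathbf x)$. While the agents are within distance $2$ of $K$,

$$\frac{d}{d\sigma}\|\mathbf x^\perp\|\le-\lambda\|\mathbf x^\perp\|+Ca.$$

Since $da/d\sigma=o(a)$, a bound $\|\mathbf x^\perp\|\le Aa$ persists, with $A$ large and fixed. It holds initially by (7). During block $i$, the mean moves by $O(a_iT_i)=o(1)$. Thus the agents stay near $K$ throughout any block that starts with $p:=\bar x(s_i)\in K$.

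On such a block, let $\hat x_j=N^{-1}\sum_n\phi_j(n)x_n$. Taylor expansion about $\bar x$ and orthogonality give

$$\omega=-\sum_jc_j\nabla^2g_j(p)\,\hat x_j+o(a_i),$$

$$\frac{d\hat x_j}{d\sigma}=-\lambda_j\hat x_j-a_i\,m\,c_j\nabla g_j(p)+o(a_i).$$

Solving the second equation on $[\sigma_i+1,\sigma_{i+1}-1]$ yields

$$\hat x_j=-a_ic_j\psi_j\nabla g_j(p)+O\big(a_i\exp(-\lambda_j(\sigma-\sigma_i))\big)+o(a_i).$$

Let $\omega_i$ be the average of $\omega$ over the block with respect to $ds=am\,d\sigma$. The transient and the two end intervals contribute $O(a_i/T_i)$ to this average. Hence

$$\omega_i=a_i\sum_jc_j^2k_j(b)V_j(p)+o(a_i).\tag{9}$$

3. (*Remove the fluctuation.*) On the block, define

$$y(s)=\bar x(s)-\int_{s_i}^s(\omega-\omega_i).$$

Then $y=\bar x$ at both ends, and $|y-\bar x|\le Ca_i(s_{i+1}-s_i)=o(a_i)$. Consequently

$$y'=-\nabla f(\bar x)+\omega_i=-\nabla f(y)+\omega_i+o(a_i).$$

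Now (7)–(9) and the uniform continuity of $u$ and the $V_j$ give (6). ∎

With $d+1$ modes, quadratic functions $g_j$ suffice to produce an arbitrary force near the origin.

**Lemma 8.** *Let $J=d+1$ and $\eta>0$, and let $w:[1,\infty)\to\mathbb R^d$ be bounded and uniformly continuous. There are quadratic polynomials $g_j$ and an admissible $u$ for which (6) reads*

$$y'=-\nabla f(y)+s^{-\kappa}\big(w(s)+B(s)y+o(1)\big),\qquad\|B(s)\|\le\tfrac12.\tag{10}$$

*Proof.* Let $v_1,\dots,v_{d+1}$ be the vertices of a regular simplex, placed and scaled so that $\sum_jv_j=0$ and $\sum_jv_jv_j^{\mathsf T}=I$. Put

$$g_j(y)=\frac{(R+v_j\cdot y)^2}{4|v_j|},\qquad u_j=\frac{4\,v_j\cdot w}{R},$$

with $R$ so large that $|u_j|\le\min\{\rho,1\}$. Then $V_j(y)=\frac14(R+v_j\cdot y)v_j$. This gives (10) with $B=\frac14\sum_j(1+u_j)v_jv_j^{\mathsf T}$. ∎

## III. Evasion of Local Maxima

Near a local maximum, only the force can carry the mean uphill. A solution that converges to the maximum must therefore already be very close to it. When $\kappa>\kappa_r$ and the Hessian vanishes at the maximum, the curvature at that distance is integrable in time. It is then too weak to bring distinct solutions together.

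The solution map between two finite times is a $C^1$ diffeomorphism between open sets. It therefore suffices to cover the solutions in question by countably many families, each of which occupies a null set at some late time $s_0$.

The difference $\delta=\mathbf x-\mathbf z$ of two solutions satisfies

$$\delta'=-\gamma Q\delta-H\delta,\tag{11}$$

where $H$ is block diagonal with blocks $H_n=\int_0^1\nabla^2f_n(z_n+u\delta_n)\,du$.

### A. Intermediate Results

**Lemma 9.** *The initial conditions from which DGF converges to a point where $\nabla^2f$ has a negative eigenvalue form a null set.*

*Proof.* Fix such a point $x^*$. Let $E$ be the span of the eigenvectors of $\nabla^2f(x^*)$ with negative eigenvalues, and let $-\mu$ be the largest of those eigenvalues. Let $\Pi$ be the orthogonal projection of $\mathbb R^{Nd}$ onto $\{(v,\dots,v):v\in E\}$. Let $H^*$ have blocks $\nabla^2f_n(x^*)$, and put $\Lambda=\|H^*\|$.

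Choose an open ball $U$ about $x^*$ on which every $\nabla^2f_n$ is within $\mu/4$ of its value at $x^*$. Consider two solutions whose agents stay in $U$ for $s\ge s_0$, and let $W=2\|\Pi\delta\|^2-\|\delta\|^2$. By (11),

$$\tfrac12W'\ge\mu\|\Pi\delta\|^2+\lambda\gamma\|\delta^\perp\|^2-2\Lambda\|\delta\|\|\delta^\perp\|-\tfrac\mu4\|\delta\|^2.$$

Substituting $\|\Pi\delta\|^2=(W+\|\delta\|^2)/2$ gives $W'\ge\mu W$, provided $s_0$ is so large that $\lambda\gamma\mu\ge4\Lambda^2$ from then on. Since $W$ is bounded, $W(s_0)\le0$.

The states of these solutions at time $s_0$ thus lie on a Lipschitz graph over the proper subspace $\ker\Pi$, which is a null set. Countably many balls $U$ cover all the points $x^*$, and integer values of $s_0$ suffice. ∎

**Lemma 10.** *Suppose a solution converges to a local maximum $x^*$. If $\varepsilon=s^{-\kappa}$ with $\kappa>1$, then $|\bar x(s)-x^*|=O(s^{1-\kappa})$. If $\varepsilon=\exp(-cs)$, then $|\bar x(s)-x^*|=O(\varepsilon)$.*

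*Proof.* By (4),

$$\frac d{ds}f(\bar x)=-|\bar x'|^2+\omega\cdot\bar x'\le-\tfrac12|\bar x'|^2+\tfrac12|\omega|^2.$$

For large $s$ we have $f(\bar x(s))\le f(x^*)$. Integration then gives

$$\int_s^\infty|\bar x'|^2\le\int_s^\infty|\omega|^2\le C\int_s^\infty\varepsilon^2.$$

Apply the Cauchy–Schwarz inequality on $[2^ks,2^{k+1}s]$ in the first case and on $[s+k,s+k+1]$ in the second. Summing over $k\ge0$ bounds the remaining length of $\bar x$ as claimed. ∎

**Lemma 11.** *Suppose $\|H(s)\|\le\Lambda$ for $s\ge s_0$, where $s_0$ is sufficiently large in terms of $\Lambda$. If $\delta^\perp(s_0)=0$ and $\bar\delta(s_0)\ne0$, then for $s\ge s_0$ we have $\bar\delta\ne0$ and*

$$\bar\delta'=-\bar H\bar\delta+O(\varepsilon|\bar\delta|),\qquad\bar H=\frac1N\sum_nH_n.\tag{12}$$

*The implied constant depends only on $\Lambda$, the graph and the weights.*

*Proof.* While $u=\|\delta^\perp\|/|\bar\delta|\le1$, equation (11) gives

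$$|\bar\delta'|\le2\Lambda|\bar\delta|,\qquad\|\delta^\perp\|'\le-\lambda\gamma\|\delta^\perp\|+2\Lambda|\bar\delta|.$$

The first inequality keeps $\bar\delta$ nonzero. Together they give $u'\le-\lambda\gamma u+4\Lambda$. The barrier argument yields $u\le C\varepsilon<1$ for all $s\ge s_0$. Averaging (11) over the agents gives (12). ∎

### B. Proof of Theorem 3

The Hessian at a local maximum is negative semidefinite. By Lemma 9, we need only consider limits $x^*$ with $\nabla^2f(x^*)=0$.

First let $f_n\in\mathcal H^r$. We may assume $r\le4$, so that

$$(\kappa-1)(r-2)>1.\tag{13}$$

The estimates (4) and Lemmas 9–11 use only the lower bound on $\gamma$. If $\tau_\alpha=1$, we may therefore replace $\kappa$ by a finite number satisfying (13) and take $\varepsilon=s^{-\kappa}$.

1. (*Form countably many families.*) For some $R$,

$$\nabla f(x^*)=0,\qquad\|\nabla^2f(y)\|\le R|y-x^*|^{r-2}\quad\text{for }|y-x^*|\le1.\tag{14}$$

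For $r\le3$ this is Hölder continuity of the Hessian. For $r>3$ we also use $D^3f(x^*)=0$, which holds because a nonzero cubic form takes positive values.

For integers $R$ and $s_0$, with $s_0$ large in terms of $R$, consider the solutions for which there is a point $x^*$ satisfying $|x^*|\le R$, (14), and

$$|\bar x(s)-x^*|\le Rs^{1-\kappa},\qquad\|\mathbf x^\perp(s)\|\le Rs^{-\kappa}\qquad(s\ge s_0).$$

By (4) and Lemma 10, these families cover all remaining solutions. Fix one family, and let $X$ be its set of states at time $s_0$. By continuous dependence, $X$ is compact. The limit map $\pi:X\to\mathbb R^d$ is continuous, because the convergence is uniform.

2. (*Compare two solutions.*) Let $\mathbf x,\mathbf z$ be distinct members of the family with $\mathbf x^\perp(s_0)=\mathbf z^\perp(s_0)$. Their limits may differ. We claim that

$$|\nabla f(\bar x)-\nabla f(\bar z)|\le Cs^{-(\kappa-1)(r-2)}|\bar\delta|.\tag{15}$$

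If $|\bar\delta|\le s^{1-\kappa}$, the segment from $\bar x$ to $\bar z$ lies within $(R+1)s^{1-\kappa}$ of the limit of $\mathbf x$, and (14) gives (15). If $|\bar\delta|>s^{1-\kappa}$, apply (14) at each of the two limits. Each gradient is then $O(s^{-(\kappa-1)(r-1)})$, which again gives (15).

Put $\nu=\min\{1,r-2\}$. Every agent is within $O(s^{-\kappa})$ of its mean, so

$$\bar H\bar\delta=\nabla f(\bar x)-\nabla f(\bar z)+O(s^{-\kappa\nu}|\bar\delta|).$$

Combining this with (12) and (15), we obtain

$$|\bar\delta'|\le C\big(s^{-(\kappa-1)(r-2)}+s^{-\kappa\nu}\big)|\bar\delta|.$$

Both powers are integrable by (13). Hence $|\bar\delta(\infty)|\ge c|\bar\delta(s_0)|$, with $c>0$ uniform over the family.

3. (*Slice.*) On each slice $X\cap\{\mathbf x^\perp=\text{const}\}$, the map $\pi$ is injective and has a Lipschitz inverse. Let $Z'\supset Z$ be a Borel null set. Each slice of the Borel set $\pi^{-1}(Z')$ is a Lipschitz image of a subset of $Z'$, so it has $d$-dimensional measure zero. By Fubini's theorem, $\pi^{-1}(Z')$ is null. This proves the first statement.

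4. (*The $C^2$ case.*) Let $\tau_\alpha=1$, and fix $x^*\in Z$ with zero Hessian. By (4) and Lemma 10, it suffices to treat the families defined by $\|\mathbf x(s)-x^*\|\le R\exp(-cs)$ for $s\ge s_0$.

Suppose two distinct members lie in the same slice at time $s_0$. Since $\bar H\to0$, Lemma 11 gives $\bar\delta\ne0$ and $\log|\bar\delta(s)|=o(s)$. This contradicts $|\bar\delta|\le2R\exp(-cs)$. The compact set of states thus meets each slice in at most one point, and it is null. ∎

## IV. Convergence to Local Maxima

In both main constructions, we find a curve that approaches the maximum under the force and becomes a stable periodic orbit after rescaling. Lemma 16 in the appendix then absorbs the errors in (6).

### A. Proof of Theorem 4

The main case is $1<\kappa<\infty$. Put $r_*=(2\kappa-1)/(\kappa-1)$, so that the hypothesis reads $r\le r_*$. Let $v=(0,1)$.

**Lemma 12.** *There are $T>0$, a function $f\in\mathcal H^{r_*}$ on $\mathbb R^2$, and a smooth curve $z:(0,\infty)\to\mathbb R^2\setminus\{0\}$ with the following properties, where $\mu=\exp(-(\kappa-1)T)$.*

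*(i) $f(0)=0$, and $f$ is smooth and negative away from $0$.*

*(ii) $f(\mu y)=\mu^{r_*}f(y)$ and $z(s\exp T)=\mu z(s)$.*

*(iii) $z'=-\nabla f(z)+s^{-\kappa}v$.*

*(iv) The matrix $M=s\nabla^2f(z(s))$ is $T$-periodic in $\theta=\log s$, and $\operatorname{avg}\lambda_{\min}(M)>\kappa-1$.*

The curve will have velocity $s^{-\kappa}w(\log s)$ for a periodic $w=(w_1,w_2)$. To make it climb toward the origin and attract its neighbors, we impose, respectively,

$$\operatorname{avg}\big(|w|^2-w_2\big)<0,\qquad\operatorname{avg}\frac{w_2}{|w|^2}<\frac1\kappa.\tag{16}$$

No constant $w$ satisfies both. They can be met by alternating short fast climbs with long slow traverses.

*Proof.* 1. (*Choose the curve.*) Let $w_1>0$ be a constant with $w_1^2<1/(16\kappa)$. Let $w_2$ equal $1/2$ on a fraction $1/(4\kappa)$ of its period and $0$ elsewhere. The first average in (16) is $w_1^2-1/(16\kappa)$, and the second is at most $1/(2\kappa)$. Smooth $w_2$ while preserving (16).

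Rescaling the period $T$ does not change these averages. As $T\to0$, the periodic function

$$\Gamma(\theta)=\int_0^\infty\exp(-(2\kappa-1)u)\,\big(|w|^2-w_2\big)(\theta+u)\,du$$

converges uniformly to $\operatorname{avg}(|w|^2-w_2)/(2\kappa-1)$. Fix $T$ so small that $\Gamma<0$ everywhere, and set

$$z(s)=-\int_s^\infty u^{-\kappa}w(\log u)\,du.$$

This curve has the scaling in (ii). Its first coordinate is $-w_1s^{1-\kappa}/(\kappa-1)$, which maps $(0,\infty)$ diffeomorphically onto $(-\infty,0)$.

2. (*Prescribe the gradient.*) Each point of the half-plane $y_1<0$ is uniquely of the form $y=z(s)+s^{1-\kappa}\zeta v$. In these coordinates, with $\theta=\log s$, define

$$f_0(y)=s^{1-2\kappa}\Big(\Gamma(\theta)+(1-w_2(\theta))\zeta+\frac A2\zeta^2\Big),$$

where $A>0$ will be chosen below. This function has the scaling in (ii). On the curve $\zeta=0$,

$$\nabla f_0\cdot v=s^{-\kappa}(1-w_2),\qquad\nabla f_0\cdot z'=\frac d{ds}\big(s^{1-2\kappa}\Gamma(\log s)\big)=s^{-2\kappa}(w_2-|w|^2).$$

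Since $v$ and $w$ are linearly independent, it follows that

$$\nabla f_0(z(s))=s^{-\kappa}\big(v-w(\log s)\big).\tag{17}$$

This is (iii) for $f_0$.

3. (*Prescribe the Hessian.*) Let $M=s\nabla^2f_0(z(s))$, which is periodic in $\theta$ by the scaling. Differentiating (17) gives $Mw=\kappa(w-v)-dw/d\theta$. Hence

$$\frac{w\cdot Mw}{|w|^2}=\kappa-\kappa\frac{w_2}{|w|^2}-\frac d{d\theta}\log|w|.\tag{18}$$

By (16), the right side has mean greater than $\kappa-1$.

Moreover, $M=M_0+App^{\mathsf T}$, where $M_0$ does not depend on $A$ and $p=(-w_2/w_1,1)$ is orthogonal to $w$. As $A\to\infty$, $\lambda_{\min}(M)$ therefore converges uniformly to (18). Fix $A$ so that (iv) holds.

4. (*Extend.*) Choose $h>0$ such that $f_0<0$ for $|\zeta|\le h$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-h,h)$, and equal to $1$ near $0$. Put

$$f=\chi(\zeta)f_0-(1-\chi(\zeta))|y|^{r_*}$$

on the half-plane, and $f=-|y|^{r_*}$ elsewhere. The region $|\zeta|\le h$ lies in a sector $|y_2|\le C|y_1|$, so $f$ is smooth away from $0$. Properties (i)–(iv) follow.

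By (ii), $|D^jf(y)|\le C_j|y|^{r_*-j}$ for all $j$ and all $y\ne0$. Derivatives of order less than $r_*$ thus extend continuously by zero. For the Hölder bound between $y$ and $\tilde y$, use the mean value theorem if $|y-\tilde y|\le|y|/2$, and these size bounds otherwise. Hence $f\in\mathcal H^{r_*}$. ∎

*Proof of Theorem 4 for $\kappa>1$.* Take $f$ from Lemma 12. Apply Lemma 7 with $J=1$, $\eta=0$, $K$ the unit ball, and $g_1(y)=(1+y_2)^2/2$. Then $V_1(y)=(1+y_2)v$.

Put $\xi=s^{\kappa-1}(y-z(s))$ and $\theta=\log s$. While $\xi$ is bounded, (6) and (iii) give $d\xi/d\theta=\Phi(\theta,\xi)+o(1)$, where

$$\Phi(\theta,\xi)=(\kappa-1)\xi-s^\kappa\big[\nabla f(z+s^{1-\kappa}\xi)-\nabla f(z)\big].$$

By (ii), $\Phi$ is $T$-periodic in $\theta$. It vanishes at $\xi=0$ and is smooth nearby, with $D_\xi\Phi(\theta,0)=(\kappa-1)I-M$. By (iv), the monodromy matrix has norm at most

$$\exp\int_0^T\big(\kappa-1-\lambda_{\min}(M)\big)\,d\theta<1.$$

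Lemma 16 now gives $\nu>0$ with the following property. For $i$ large, $\xi$ stays bounded along every solution that starts at time $s_i$ in the open set

$$|\bar x-z(s_i)|<\nu s_i^{1-\kappa},\qquad\|\mathbf x^\perp\|<s_i^{-\kappa}.$$

For these solutions $y$ stays in $K$, and $\|\mathbf x(s)\|=O(s^{1-\kappa})$. Thus $0$ is a trap.

When $i$ is large, the trapped agents stay in the unit ball. Use a smooth cutoff outside that ball to make each $f_n$ equal to $|x|^2$ far away. This gives coercivity and globally Lipschitz gradients. ∎

*Proof of Theorem 4 for $\kappa\le1$.* Take $d=1$ and

$$f_n(y)=-y^4+\phi_1(n)g(y),\qquad g(y)=\sqrt{3\lambda_1}\,(y-y^3/3).$$

Let $a=1/\gamma=t^{\tau_\beta-\tau_\alpha}$. Since $\kappa\le1$, we have $|a'|\le at^{\tau_\alpha-1}\le a^2$.

At late times, and while $|\bar x|\le1$, a bound $\|\mathbf x^\perp\|\le C_1a$ persists. The quantity $\zeta=\hat x_1+a\nabla g(\bar x)/\lambda_1$ then satisfies $\zeta'=-\lambda_1\zeta/a+O(a)$. So a bound $|\zeta|\le C_2a^2$ also persists, for $C_2$ large. Taylor expansion gives

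$$\bar x'=4\bar x^3-\nabla^2g(\bar x)\hat x_1+O(a^2)=4\bar x^3-6a\bar x(1-\bar x^2)+O(a^2).$$

At $|\bar x|=\sqrt a$, we obtain $|\bar x|'=(-2+o(1))a^{3/2}<(\sqrt a)'$. Hence every solution starting at a late time in the open set

$$\|\mathbf x^\perp\|<C_1a,\qquad|\zeta|<C_2a^2,\qquad|\bar x|<\sqrt a$$

converges to $0$. For $C_1$ large, this set contains the state $x_n=-a\phi_1(n)\nabla g(0)/\lambda_1$. The same cutoff as before completes the proof. ∎

### B. Proof of Theorem 5

Lemma 12 places an oscillation in the objective, which limits its smoothness. We now place the oscillation in the weight. The objective will be $-P$ to leading order, where $P$ is a positive quartic form.

Since $y\cdot\nabla^2P(y)y=12P(y)>0$, the linearized flow has an expanding direction at every $y\ne0$. Nevertheless, it can be asymptotically stable along a closed loop.

**Lemma 13.** *There are a positive definite quartic form $P$ on $\mathbb R^5$ and a smooth periodic curve $z$ such that the monodromy matrix of $d\xi/d\theta=\nabla^2P(z(\theta))\xi$ has spectral radius less than $1$.*

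*Proof.* Let $S=\operatorname{diag}(1,-1,-1,-1,-1)$ and $P_0(y)=(y\cdot Sy)^2$. Then $\nabla^2P_0(y)=\mathcal T(yy^{\mathsf T})$, where

$$\mathcal T(C)=4\operatorname{tr}(SC)\,S+8SCS.$$

Let $\mathcal S$ be the closure of the set of finite products of the matrices $\exp(t\nabla^2P_0(y))$, with $t>0$ and $y\in\mathbb R^5$. It is closed under multiplication.

1. (*Positive definite matrices.*) The map $\mathcal T$ is invertible on symmetric matrices. Indeed, $\mathcal T(C)=0$ implies $C=-\frac12\operatorname{tr}(SC)S$. Then $\operatorname{tr}(SC)=-\frac52\operatorname{tr}(SC)$, so $C=0$. Also,

$$\mathcal T(\operatorname{diag}(5,2,2,2,2))=28I.$$

For any symmetric $B$ and large $c$, we can therefore write $B+cI=\mathcal T(C)$ with $C$ positive definite. Writing $C=\sum_iy_iy_i^{\mathsf T}$ gives $B+cI=\sum_i\nabla^2P_0(y_i)$. By the Lie product formula, $\exp(B+cI)\in\mathcal S$. So $\mathcal S$ contains a positive multiple of every symmetric positive definite matrix.

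2. (*Mix the coordinates.*) Let $M$ be the companion matrix with eigenvalues $1,\dots,5$. In the standard basis,

$$Me_i=e_{i+1}\quad(i\le4),\qquad Me_5=\sum_{i=1}^5m_ie_i.$$

Write $M=U\Lambda U^{-1}$ with $\Lambda=\operatorname{diag}(1,\dots,5)$. Then $M=(U\Lambda U^{\mathsf T})(UU^{\mathsf T})^{-1}$ is a product of two positive definite matrices. Hence $c_*M\in\mathcal S$ for some fixed $c_*>0$.

Let $D=\nabla^2P_0(e_1)=\operatorname{diag}(12,-4,-4,-4,-4)$ and $E_t=\exp(tD)M$. Then $c_*E_t\in\mathcal S$ for all $t>0$. Since $E_te_i=\exp(-4t)e_{i+1}$ for $i\le4$, the vector $e_1$ is cyclic for $E_t$, and

$$E_t^5e_1=m_1\exp(-4t)\,e_1+\sum_{i=2}^5m_i\exp(-4(6-i)t)\,E_t^{i-1}e_1.$$

Every nonleading coefficient of the characteristic polynomial of $E_t$ thus tends to zero as $t\to\infty$. For large $t$, the matrix $c_*E_t$ has spectral radius less than $1$.

3. (*Smooth the loop.*) The spectral radius is continuous, so one of the finite products defining $\mathcal S$ has spectral radius less than $1$. That product is the monodromy matrix for $P_0$ along a piecewise constant periodic curve.

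The monodromy matrix depends continuously on the coefficient matrix in $L^1$. We may therefore smooth the curve and replace $P_0$ by $P=P_0+\mu|y|^4$, with $\mu>0$ small. ∎

*Proof of Theorem 5.* Take $P$ and $z$ from Lemma 13, and set

$$f(y)=-P(y)+|y|^6.$$

The origin is a strict local maximum, and $f$ plus any quadratic polynomial is coercive. Let $\nu$ be given by Lemma 16 for $h=1$ and

$$\Phi(\theta,\xi)=\nabla P(z(\theta)+\xi)-\nabla P(z(\theta)).$$

Choose $A>0$ with $(1+\max|z|)/A^2\le\nu$, and define

$$R(s)=As^{-\kappa/3},\qquad\theta(s)=\int_1^sR^2,\qquad w(s)=A^3\Big(\frac{dz}{d\theta}-\nabla P(z)\Big)(\theta(s)).$$

The function $w$ is bounded and Lipschitz. The graph has at least six distinct nonzero Laplacian eigenvalues. Lemmas 7 and 8, with $K$ the unit ball, therefore give $\eta$-modulated weights and quadratic polynomials $q_n=f_n-f$ for which (10) holds.

Write $y=R(s)(z(\theta)+\xi)$. While $|\xi|\le1$, the gradient of $|y|^6$ and the term $s^{-\kappa}(By+o(1))$ are both $o(R^3)$. Dividing (10) by $R^3$ gives

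$$\frac{d\xi}{d\theta}=\Phi(\theta,\xi)+\frac{\kappa}{3A^2}\,s^{2\kappa/3-1}(z+\xi)+o(1).$$

Because $\kappa\le3/2$, the middle term has norm at most $\nu/2$. For $i$ large, Lemma 16 thus applies to every solution that starts at time $s_i$ in the open set

$$\big|\bar x/R(s_i)-z(\theta(s_i))\big|<\nu,\qquad\|\mathbf x^\perp\|<s_i^{-\kappa}.$$

Along these solutions $|\xi|<1$ for all time. Hence $y$ stays in $K$, and $\|\mathbf x(s)\|=O(s^{-\kappa/3})\to0$. ∎

### C. Examples Concerning Convergence to Critical Points

Theorem 3 of [1] asserts that DGF converges to the set of critical points for coercive objectives satisfying a Sard condition and a chain rule. Lemma 7 also limits what can be said in that direction. In both examples, $G$ has diameter at least three and $\eta\in(0,1)$ is arbitrary.

**Example 14 (No Single Limit for $\kappa\le1$).** Let $f(y)=(|y|^2-1)^2$ on $\mathbb R^2$, and let $\vartheta(s)=\int_1^su^{-\kappa}du$, which tends to infinity. Apply Lemmas 7 and 8 with $w=4(\cos\vartheta,\sin\vartheta)$ and $K$ the ball of radius $3$.

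At late times, the radial equation keeps $y$ in the annulus $\frac12\le|y|\le2$ and forces $|y|\to1$. The polar angle $\varphi$ satisfies

$$(\varphi-\vartheta)'=s^{-\kappa}\Big(-\frac4{|y|}\sin(\varphi-\vartheta)-1+E+o(1)\Big),\qquad|E|\le\tfrac12.$$

The region $|\varphi-\vartheta|\le\pi/2$ is therefore invariant. From an open set of initial conditions at a late time, every agent has the whole unit circle as its limit set.

Thus convergence to the critical set cannot be strengthened to convergence to a point, even for coercive quartic polynomials. The range $\kappa\le1$ is exactly the one in which the bound (4) on the force is not integrable; compare [8], [9].

**Example 15 (Escape to Infinity for $\kappa\le1/2$).** Let $d=1$, $K=\mathbb R$, $J=3$, and $f(y)=\frac12\log(1+y^2)$. With $\vartheta_j=2\pi j/3$ and $z(s)=s^{1-\kappa}/(1-\kappa)$, take

$$g_j(y)=2\sqrt{8/\rho}\,\sin\frac{y-\vartheta_j}2,\qquad u_j=\rho\cos(z-\vartheta_j).$$

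Then $V_j=-(2/\rho)\sin(y-\vartheta_j)$, and (6) gives

$$(y-z)'=s^{-\kappa}\big(-3\sin(y-z)-1-s^\kappa\nabla f(y)+o(1)\big).$$

If $|y-z|\le\pi/2$ and $s$ is large, then $0\le s^\kappa\nabla f(y)\le1$, because $\kappa\le1/2$. This region is therefore invariant. All agents tend to $+\infty$ from an open set of initial conditions.

Here every $f_n$ is analytic and coercive, its derivatives of every positive order are bounded, and $f$ has a single critical point. The hypotheses of [1, Theorem 3] hold, so part (ii) of that theorem fails as stated in the cited version. Its proof infers boundedness of solutions from coercivity, and that step needs a further hypothesis. None of our proofs uses that theorem.

## V. Conclusions

Under the weight assumption of [1], we have determined exactly which exponents guarantee that DGF evades strict local maxima. With a constant consensus weight, the threshold for $\tau_\alpha$ is $2/3$ for objectives with locally Lipschitz Hessians and $3/5$ for smooth or polynomial objectives. Both endpoints are unsafe.

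For smoothness $r\le4$, the thresholds remain sharp when the weights are required to be pure. For pure weights and $r>4$, our results leave open the range $(r-1)/(r-2)<\kappa\le3/2$, where our counterexample uses modulation. We have not treated discrete-time algorithms.

## Appendix

We record a standard fact about perturbations of a stable periodic solution.

**Lemma 16.** *Let $\Phi(\theta,\xi)$ be periodic in $\theta$ and $C^1$ near $\xi=0$, with $\Phi(\theta,0)=0$. Suppose the monodromy matrix of $d\xi/d\theta=D_\xi\Phi(\theta,0)\xi$ has spectral radius less than $1$. For every $h>0$ there is $\nu>0$ with the following property. If an absolutely continuous curve satisfies $|\xi(\theta_0)|\le\nu$, and satisfies $|d\xi/d\theta-\Phi(\theta,\xi)|\le\nu$ as long as $|\xi|\le h$, then $|\xi(\theta)|<h$ for all $\theta\ge\theta_0$.*

*Proof.* The transition matrix of the linear system over a time interval of length $u\ge0$ has norm at most $C\exp(-cu)$. Decrease $h$ so that

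$$|\Phi(\theta,\xi)-D_\xi\Phi(\theta,0)\xi|\le\frac{c}{2C}|\xi|\qquad\text{for }|\xi|\le h.$$

Up to the first time at which $|\xi|=h$, variation of constants gives $|\xi|\le C\nu+C\nu/c+h/2$. For small $\nu$ this is less than $h$, so no such time exists. ∎
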